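# Exact Game Values by Rollouts at the Cost of a Null-Window Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (2015) defined a family of rollout algorithms that contains α-β and MT-SSS\*, and proved that each member evaluates a game tree with $n$ leaves in at most $n$ rollouts. We determine, up to an absolute constant, how few rollouts this family needs. For *every* tree shape, one randomized policy in the family computes the exact minimax value within a constant factor of the worst-case expected cost of the best policy for a *single* null-window test. The constant does not depend on the depth, the branching factors, or the range of the rewards. The same reduction shows that, among unrestricted randomized algorithms, an exact value is only a constant factor harder than the win/lose game on the same tree. It also gives an optimal $O(\sqrt n)$-query quantum algorithm for minimax trees, removing a logarithmic factor from the known bound. Finally, we give a short explicit policy that costs at most 18 times the Saks–Wigderson bound for a depth-first test, again on every shape.

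## Introduction

A game-tree search can be asked whether the value of a position exceeds a given threshold, or it can be asked for the value itself. The first task, a *null-window test*, is a win/lose game. Many algorithms for the second task, including SCOUT (Pearl 1980), MT-SSS\* and MTD($f$) (Plaat et al. 1996), are built from repeated tests.

Huang (2015) brought such pruning algorithms into the rollout paradigm of Monte Carlo Tree Search. In his family, a rollout may move to any child whose α-β window is still open. He proved that every policy of this kind finds the correct value without visiting a leaf twice, and that two particular policies reproduce augmented versions of α-β and MT-SSS\*. The resulting bound of $n$ rollouts is tight for both policies, since every deterministic algorithm reads all leaves on some input.

Randomized policies can do much better. On uniform trees, Saks and Wigderson (1986) found the optimal cost of a test and gave a randomized variant of α-β that is optimal for exact values. But game trees are seldom uniform, and the best general reductions we know of lose a logarithmic factor. Bisection uses a number of tests logarithmic in the range of the rewards. The quantum reduction of Cleve, Gavinsky, and Yonge-Mallo (2007) uses $O(\log n)$ tests.

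In this paper we remove this loss for all shapes. Our results are the following.

- On every shape, Huang's family contains a policy that closes any window within a constant factor of the cost that the best policy needs for null windows. This guarantee is optimal in the family up to the constant (Theorem 1).
- For unrestricted algorithms, exact values and win/lose games have the same complexity up to a constant, in the zero-error, bounded-error and quantum models (Theorem 2).
- When tests are performed depth-first, a weighted version of SCOUT achieves the constant 18 (Theorem 3).

The first two results count leaf evaluations only. They use optimal tests as subroutines, and their constant is very large. The third policy needs only a linear amount of preprocessing.

## Preliminaries

### Game tree model

A *shape* $T$ is a finite rooted tree with $n$ leaves whose internal nodes are labeled MAX or MIN. The algorithm knows the shape. Each leaf $\ell$ has a hidden reward $R(\ell)$, and $\mathcal V(s)$ is the minimax value of node $s$. As in (Huang 2015), rewards are integers strictly between two finite bounds written $-\infty$ and $+\infty$. We assume that the range includes 0 and 1. Our algorithms only compare rewards, so they also handle real rewards, which may be identified with their ranks.

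The cost of a run is its number of leaf evaluations. Expectations are over the coins of the algorithm, and all bounds hold for every assignment of rewards.

For a nonempty set $S$ of leaves, $T[S]$ is the tree formed by $S$ and its ancestors, and $\mathcal V(S)$ is the value of its root. Reading MAX as OR and MIN as AND turns $T[S]$ into a Boolean formula $f_S$, which depends on each of its variables. We write $S_T$ for the set of all leaves.

### The rollout family

The *storage* records a set of evaluated leaves. It gives each node $s$ the bounds $v_s^-$ and $v_s^+$, which are the values of $s$ when all unevaluated leaves are set to $-\infty$ and to $+\infty$, respectively. Given a root window $(\alpha,\beta)$ with integers $-\infty\le\alpha<\beta\le+\infty$, put

$$\alpha_s=\max\{\alpha,\ \max_u v_u^-\},\qquad \beta_s=\min\{\beta,\ \min_u v_u^+\},$$

where $u$ ranges over $s$ and its ancestors. The node $s$ is *active* if $\alpha_s<\beta_s$. As leaves are evaluated, lower bounds only rise and upper bounds only fall.

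A *rollout* descends from the root through active nodes, evaluates the leaf it reaches, and updates the storage. A *policy* chooses the moves, possibly using coins and the history of the run. Rollouts continue until the root is inactive. The storage then determines the *clipped value* $\max\{\alpha,\min\{\mathcal V(root),\beta\}\}$.

With the full window $(-\infty,+\infty)$ and an empty storage, this is Algorithm 4 of (Huang 2015). Other windows and storages give the reentrant form in his Algorithm 6. An active internal node always has an active child, and no leaf is evaluated twice (his Lemma 3 and Theorem 1).

### Null-window tests

A *threshold* is a half-integer $t$ between $-\infty$ and $+\infty$. A *null window* is a window containing exactly one threshold. The *bit* of a leaf at $t$ is 1 if its reward exceeds $t$, and 0 otherwise. On these bits, $f_S=1$ exactly when $\mathcal V(S)>t$. A node $s$ is *settled* at $t$, to 1 or to 0, if $v_s^->t$ or $v_s^+<t$, respectively.

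A *tester* for $f_S$ is a randomized decision tree that reads bits and outputs an answer for $f_S$. It is a *pruning* tester if it reads a bit only when $f_S$, restricted by the bits already read, still depends on that bit.

## An Optimal Rollout Policy

We first describe the family without reference to trajectories. Call a leaf *live in $S$ at $t$* if $f_S$ still depends on it after the bits at $t$ of all evaluated leaves have been substituted.

**Lemma 1.** *A leaf of $S$ is live in $S$ at $t$ if and only if no node on its path in $T[S]$ is settled at $t$. If the set $L$ of live leaves is nonempty, the substituted function is $f_L$. Otherwise it is constant and the root of $T[S]$ is settled.*

*Proof.* A settled node computes a constant. We claim that an unsettled node computes $f_{L'}$, where $L'\ne\emptyset$ consists of the leaves reached from it through unsettled nodes. This is clear for a leaf. An unsettled MAX node has no child settled to 1 and has at least one unsettled child. Its children settled to 0 drop out of the OR, so the claim follows by induction. MIN nodes are symmetric. The lemma follows because $f_{L'}$ depends on all its variables. □

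Thus a leaf is active exactly when it is live in $S_T$ at some threshold of the root window, and then its whole path is active. Hence *any algorithm that evaluates only such leaves, and continues until none is left, is a policy of the family.*

This condition depends only on the Boolean function. We may therefore split nodes of large degree into binary nodes of the same type, and bypass nodes with one child. From now on $T$ and all trees $T[S]$ are binary.

**Definition 1.** *$W(T)$ is the least number such that, for every nonempty set $S$ of leaves, $f_S$ has a zero-error pruning tester of expected cost at most $W(T)$ on every input.*

This is exactly the optimal cost of a null-window test within the family, in the worst case over rewards and initial storages. Indeed, by Lemma 1 such a test amounts to running a zero-error pruning tester for some $f_L$. Conversely, every $f_S$ arises at $t=\frac12$. To obtain it, fill each maximal subtree disjoint from $S$ with evaluated zeros if its parent is MAX, and with evaluated ones otherwise.

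**Theorem 1.** *There is an absolute constant $C$ with the following property. For every shape $T$, the rollout family contains a randomized policy that, for all rewards, all root windows and all initial storages, terminates with the correct clipped value after at most $C\cdot W(T)$ rollouts in expectation. No policy has this guarantee with a bound smaller than $W(T)$.*

In particular, the full window gives the exact value in $O(W(T))$ expected rollouts.

The main idea is to measure a part of the tree by the cost of testing it. Under this measure, the tree splits into $O(\lambda^2)$ parts that are each $\lambda$ times cheaper than the whole. The root value is the value of one of $O(\lambda^2)$ candidates drawn from these parts. If the candidates are screened by tests in random order, only $O(\log\lambda)$ of them need an exact evaluation. For a large constant $\lambda$, the cost of the recursion decreases geometrically. The proof is given in a later section.

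The reduction also applies when any leaf may be read. Let $\mathsf Z(T)$ be the optimal worst-case expected cost of an arbitrary zero-error tester for $f_{S_T}$. Let $\mathsf B(T)$ be the optimal worst-case cost of an arbitrary tester with error at most $1/3$.

**Theorem 2.** *For every shape $T$ with $n$ leaves, the query complexity of computing $\mathcal V(root)$ is*

1. *$\Theta(\mathsf Z(T))$ for zero-error randomized algorithms;*
2. *$\Theta(\mathsf B(T))$ for randomized algorithms with error at most $1/3$;*
3. *$\Theta(\sqrt n)$ for quantum algorithms with error at most $1/3$.*

*All implied constants are absolute.*

## An Explicit Policy: Weighted SCOUT

For depth-first tests there is a simpler construction. We use the recursion of Saks and Wigderson (1986). Set $d_s^0=d_s^1=1$ at a leaf. At a MAX node $s$ with children $a$ and $b$, set

$$d_s^0=d_a^0+d_b^0,\qquad d_s^1=\min_{0\le p\le1}\max\{d_a^1+(1-p)d_b^0,\ d_b^1+p\,d_a^0\},\tag{1}$$

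and let $p_s$ attain the minimum. At a MIN node, exchange the superscripts 0 and 1. The number $d_s^i$ bounds the expected cost of the test `probe` in Algorithm 1 when its answer is $i$. Put $g_s=\sqrt{d_s^0d_s^1}$.

**Algorithm 1:** Weighted SCOUT. The children of $s$ are $a$ and $b$.

```
Function probe(s, t)
    if s is settled at t then return
    if s is a leaf then roll out to s; return
    (c, c') ← (a, b) with probability p_s, otherwise (b, a)
    probe(c, t)
    if s is not settled at t then probe(c', t)

Function solve(s)
    if s is inactive then return
    if s is a leaf then roll out to s; return
    (c, c') ← (a, b) with probability g_a/(g_a+g_b), otherwise (b, a)
    solve(c)
    if c' is active then
        if s is MAX then probe(c', α_c' + ½) else probe(c', β_c' − ½)
    solve(c')
```

The procedure `solve` tends to start with the *more expensive* child. This makes it less likely that the cheap child is solved in vain before a costly test of the expensive one.

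**Theorem 3.** *For every shape, `solve(root)` is a policy of the rollout family. For all rewards, root windows and initial storages, its expected number of rollouts is at most*

$$18\sqrt{d^0_{root}\,d^1_{root}}\ \le\ 18\max\{d^0_{root},d^1_{root}\}.$$

Theorem 2 does not follow from this bound, because depth-first testers can be polynomially worse than general ones (Amano 2011).

## Proof of Theorem 1

The lower bound was shown after Definition 1, since null windows are among the windows considered. For the upper bound we define a weight on sets of leaves, cut the tree into light parts, and search the parts with bounded error. A final verification removes the error.

### Weights

The *weight* $w(S)$ is the least integer such that, for every nonempty $S'\subseteq S$, the function $f_{S'}$ has a pruning tester with error at most $1/3$ that never reads more than $w(S)$ bits. Put $w(\emptyset)=0$. The weight is monotone, and a single leaf has weight 1. Stopping a zero-error tester after $\lfloor3W(T)\rfloor$ reads and applying Markov's inequality gives

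$$w(S_T)\le3W(T).\tag{2}$$

A *trial* of $S$ at $t$ computes the current set $L$ of live leaves and runs such a tester for $f_L$. If $L$ is empty, it returns the known constant. By Lemma 1, whatever happened earlier, a trial decides whether $\mathcal V(S)>t$ with error at most $1/3$. It evaluates at most $w(S)$ leaves, each live in $S$ at $t$ when evaluated. We also use trials inside testers, treating bits as rewards with $t=\frac12$.

Two disjoint sets of leaves are *MAX-separated* if every leaf of one and every leaf of the other have a MAX node as their lowest common ancestor. *MIN-separated* is defined likewise, and *separated* means one or the other. The next lemma adapts the direct-sum bound for AND and OR (Göös et al. 2018) to unequal functions and pruning testers.

**Lemma 2.** *If nonempty sets $S_1,\dots,S_k\subseteq S$ are pairwise MAX-separated, or pairwise MIN-separated, then $\sum_i w(S_i)\le41\,w(S)$.*

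*Proof.* By symmetry consider the MAX case. Choose a nonempty $S_i'\subseteq S_i$ whose function $f_i=f_{S_i'}$ requires $w(S_i)$ reads, and let $U=\bigcup_iS_i'$. In $T[U]$, all leaves below any MIN node belong to a single $S_i'$. Hence $f_U=f_1\vee\dots\vee f_k$.

Among pruning testers for $f_i$ with error at most $7/27$ on all inputs, minimize the largest expected cost on $f_i^{-1}(0)$. Call the minimum $c_i$. Stop an optimal tester, with output 1, when it is about to exceed $\frac{27}{2}c_i$ reads. This adds at most $2/27$ to the error on zeros and nothing on ones. So $w(S_i)\le\frac{27}{2}c_i$.

The testers in this minimization form a polytope of distributions over finitely many deterministic trees. By the minimax theorem, there is a distribution $\mu_i$ on $f_i^{-1}(0)$ on which each of them has expected cost at least $c_i$.

The majority of three trials is a pruning tester $A$ for $f_U$, with error at most $7/27$ and at most $3w(S)$ reads. Supply each block $j\ne i$ with an independent sample from $\mu_j$. Then $A$ becomes a tester for $f_i$ with error at most $7/27$. It is a pruning tester, because a restriction of $f_U$ can depend on a bit of block $i$ only if the corresponding restriction of $f_i$ does.

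Therefore, on $\mu_1\times\dots\times\mu_k$, the tester $A$ reads at least $c_i$ bits of block $i$ in expectation. Summing gives $\sum_ic_i\le3w(S)$, so $\sum_iw(S_i)\le\frac{81}{2}w(S)$. □

**Lemma 3.** *If $k$ subsets of $S$ are pairwise separated and each has weight at least $Y>0$, then $k\le(41\,w(S)/Y)^2$. In particular, $|S|\le(41\,w(S))^2$.*

*Proof.* Mark one leaf in each set. For a node, let $x$ and $y$ be the largest numbers of marked leaves below it that are pairwise MAX-separated and pairwise MIN-separated, respectively. At a MAX node, $x$ is the sum and $y$ is the maximum of the children's numbers. At a MIN node the roles are exchanged. By induction, $xy$ is at least the number of marked leaves below the node.

So at least $\sqrt k$ of the sets are pairwise separated with the same type, and Lemma 2 gives $Y\sqrt k\le41w(S)$. For the last claim, use the singletons of $S$. □

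### Cutting the tree

A *segment* $(u,h)$ of $T[S]$ is a downward path $u=u_1,\dots,u_m,u_{m+1}=h$ with $m\ge1$. Let $D_i$ be the set of leaves under the child of $u_i$ that is off the path. The leaf set of the segment is $D=\bigcup_iD_i$, and its weight is $w(D)$. Let $D^{\max}$ and $D^{\min}$ be the unions of those $D_i$ for which $u_i$ is MAX and MIN, respectively.

**Lemma 4.** $w(D)\le3690\max\{w(D^{\max}),w(D^{\min})\}$.

*Proof.* Let $M=\sum_iw(D_i)$. Lemma 2, applied to each type, gives $M\le41(w(D^{\max})+w(D^{\min}))$. It suffices to show $w(D)\le45M$.

Fix a nonempty $D'\subseteq D$. Let $f_1,\dots,f_k$ be the functions of the nonempty sets $D_i\cap D'$, from top to bottom. The *blocking value* of such a function is 1 if its $u_i$ is MAX, and 0 otherwise. If some $f_j$ takes its blocking value, then $f_{D'}$ equals the first such value. Otherwise $f_{D'}$ equals the non-blocking value of $f_k$.

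Our tester treats $f_1,f_2,\dots$ in order. It repeats trials of the current function, and moves on when non-blocking answers outnumber blocking answers by three. A trial within $D_i$ is charged $w(D_i)$. The tester halts with the blocking value of the current function in either of two cases:

- the bits read prove that this function takes its blocking value, which is checked before moving on;
- the next trial would take the total charge above $45M$.

If it passes all the functions, it outputs the non-blocking value of $f_k$.

This is a pruning tester. When it reads a bit of $f_j$, the restriction of $f_j$ depends on that bit, each earlier function can still be non-blocking, and the later functions are untouched.

To bound the error, compare each count with a random walk that steps in the correct direction with probability $2/3$. Ignoring the budget, a non-blocking function is passed after at most 9 trials in expectation. By Markov's inequality, the budget fails to cover the functions before the first blocking one (all of them, if none blocks) with probability at most $1/5$. The first blocking function is passed with probability at most $(1/2)^3$. If neither event occurs, the output is correct, and $1/5+1/8<1/3$. □

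Let $c_0=41\cdot3690$.

**Lemma 5.** *If $w(S)>\lambda>1$, then $S$ can be partitioned into the leaf sets of at most $6(c_0\lambda)^2$ segments, each of weight at most $w(S)/\lambda$.*

*Proof.* Put $X=w(S)/\lambda$ and $N=(c_0\lambda)^2$. Call a node of $T[S]$ *heavy* if the set of leaves below it has weight greater than $X$. The root is heavy, ancestors of heavy nodes are heavy, and no leaf is heavy.

The heavy nodes without a heavy child have pairwise separated leaf sets. By Lemma 3 there are at most $N$ of them. For each such node, take the two one-edge segments from it to its children.

There are fewer than $N$ nodes with two heavy children. The remaining heavy nodes have exactly one heavy child and form maximal chains. Each chain ends just above a heavy node with zero or two heavy children, so there are at most $2N$ chains. Cut each chain from the top into segments, making each as long as possible subject to weight at most $X$. This is possible because every side subtree of a chain has weight at most $X$. The leaf sets of all the chosen segments partition $S$.

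Within each chain, merge consecutive segments in pairs, leaving at most one unpaired. By the greedy choice, each merged segment has weight greater than $X$. By Lemma 4, one of its sets $D^{\max},D^{\min}$ has weight greater than $X/3690$. Select that set.

The selected sets are pairwise separated. If the tops of two merged segments are incomparable, all pairs of their leaves have the same lowest common ancestor. Otherwise one segment lies in the subtree of the other's endpoint $h$. The lowest common ancestors then lie on the upper segment and all have its selected type.

By Lemma 3 there are at most $N$ merged pairs. So the partition has at most $2N$ paired segments, at most $2N$ unpaired ones, and at most $2N$ from the first step. □

### Candidates

Fix a window $(\alpha,\beta)$ for $T[S]$, and compute all bounds and node windows in $T[S]$. Each segment $(u,h)$ of the partition supplies up to two *candidates*. A candidate is a set of leaves $P$ together with a window $(\alpha_P,\beta_P)$.

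- If some $u_i$ with $i\le m$ is MAX, let $u_j$ be the lowest one. The *lower candidate* is $P=D_1\cup\dots\cup D_j$, with $\alpha_P=\max\{\alpha_u,v_h^-\}$ and $\beta_P=\beta_u$.
- If some $u_i$ with $i\le m$ is MIN, let $u_j$ be the lowest one. The *upper candidate* is $P=D_1\cup\dots\cup D_j$, with $\alpha_P=\alpha_u$ and $\beta_P=\min\{\beta_u,v_h^+\}$.

The value $\mathcal V(P)$ is fixed, while the window shrinks as the storage grows.

**Lemma 6.** *(i) Suppose that $\alpha_P<t<\beta_P$ at some moment. From then on, as long as only leaves of $P$ are evaluated, every leaf live in $P$ at $t$ is live in $S$ at $t$.*

*(ii) If $\alpha<\mathcal V(S)<\beta$, some candidate has $\mathcal V(P)=\mathcal V(S)$ and satisfies $\alpha_P\le\mathcal V(S)\le\beta_P$ at all times.*

*Proof.* (i) By symmetry take a lower candidate. We fix the bits of $S\setminus P$, consistently with the storage, so that $f_S$ becomes $f_P$.

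No ancestor of $u$ is settled at $t$. Hence each subtree branching off the path from the root to $u$ can be made 0 if its parent is MAX, and 1 if its parent is MIN. Since $v_h^-<t$, the node $h$ can be made 0. The nodes $u_{j+1},\dots,u_m$ are MIN, so they are then 0 however their side subtrees are fixed. What remains is $f_P$.

This assignment stays consistent with the storage while only leaves of $P$ are evaluated. So whenever the substituted $f_P$ depends on a bit, the substituted $f_S$ does too.

(ii) Let $v=\mathcal V(S)$. Follow nodes of value $v$ from the root to a leaf. This leaf lies in a set $D_i$ of some segment $(u,h)$. Since $u$ and its ancestors have value $v$, we always have $\alpha_u\le v\le\beta_u$.

Let $\varphi(z)$ be the value of $u$ when $h$ is replaced by a leaf with reward $z$. It is a composition of maxima and minima with constants, so

$$\varphi(z)=\max\{\varphi(-\infty),\min\{z,\varphi(+\infty)\}\}.$$

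Here $\varphi(-\infty)$ is the value of the lower candidate, or $-\infty$ if there is none. Likewise $\varphi(+\infty)$ is the value of the upper candidate, or $+\infty$ if there is none. We know that $\varphi(\mathcal V(h))=v$.

If $\mathcal V(h)<v$, then $\varphi(-\infty)=v$ and $v_h^-\le v$, so the lower candidate works. If $\mathcal V(h)>v$, the upper candidate works by symmetry.

If $\mathcal V(h)=v$, then $v_h^-\le v\le v_h^+$. The value of $u_i$ is attained by its side child. When $u_i$ is MAX, lowering $h$ does not change this value, so $\varphi(-\infty)=v$. When $u_i$ is MIN, we similarly get $\varphi(+\infty)=v$. □

### The search

Let $H_k$ be the $k$-th harmonic number, with $H_0=0$. For an integer $\lambda\ge2$ put

$$r=12(c_0\lambda)^2,\qquad q=\lceil18\ln(66r)\rceil,\qquad K=\lceil12H_r+6\rceil.$$

Since $Kq=O(\log^2\lambda)$, we can fix an absolute constant $\lambda$ with $Kq\le\lambda/2$. By Lemma 5 there are at most $r$ candidates. In Algorithm 2, `test(S,t)` is the majority of $q$ trials, and all calls share one set of evaluated leaves.

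**Algorithm 2:** Bounded-error search for the clipped value of $T[S]$.

```
Function search(S, α, β)
 1  if w(S) ≤ λ then run any policy on T[S] with window (α, β)
                     and return the clipped value
 2  if test(S, α+½) = 0 then return α
 3  if test(S, β−½) = 1 then return β
 4  (lo, hi) ← (α, β)
 5  while some candidate has not been drawn do
 6      draw P uniformly from the remaining candidates
 7      a ← max{lo, α_P};  b ← min{hi, β_P};  Y ← {a, b}
 8      if a < b and test(P, a+½) = 1 and test(P, b−½) = 0 then
 9          if this call has executed Line 10 K times then return α
10          run search(P, a, b) q times; add a most frequent result to Y
11      foreach y in Y do
12          if lo < y < hi then
13              if test(S, y+½) = 1 then lo ← y
14              else if test(S, y−½) = 0 then hi ← y
15              else return y
16  return α
```

**Lemma 7.** *Let $C_1=20rq$. From any storage, `search`$(S,\alpha,\beta)$*

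1. *evaluates only leaves that are live in $S$ at some threshold in $(\alpha,\beta)$;*
2. *evaluates at most $C_1w(S)$ leaves;*
3. *returns $\max\{\alpha,\min\{\mathcal V(S),\beta\}\}$ with probability at least $2/3$.*

*The first two properties hold on every run, even if tests err.*

*Proof.* We use induction on $w(S)$. If $w(S)\le\lambda$, Line 1 is always correct and evaluates only live leaves. By Lemma 3 its cost is at most $|S|\le41^2\lambda w(S)\le C_1w(S)$. Now let $w(S)>\lambda$.

*Liveness.* Every test of $S$ uses a threshold in $(\alpha,\beta)$. Lines 8–10 evaluate only leaves live in $P$ at thresholds in $(a,b)$. At Line 7 these thresholds lie in $(\alpha_P,\beta_P)\subseteq(\alpha,\beta)$, and no leaf outside $P$ is evaluated before Line 11. So Lemma 6(i) applies.

*Cost.* The call itself makes at most $2+8r\le10r$ tests. It makes at most $Kq$ recursive calls, each on a set of weight at most $w(S)/\lambda$. The total cost is at most

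$$10rq\,w(S)+Kq\,C_1\frac{w(S)}{\lambda}\le C_1w(S).$$

*Correctness.* Each trial and each recursive call is correct with probability at least $2/3$, conditional on the past. By comparison with independent coins and Hoeffding's inequality, a test or a vote in Line 10 errs with probability at most $e^{-q/18}\le1/(66r)$. The call has at most $11r$ tests and votes.

Define the *ideal run* by performing each of these tests and votes and then replacing its result with the correct one. The actual run differs from the ideal run with probability at most $1/6$. It remains to show that the ideal run fails with probability at most $1/6$. We first analyze it with Line 9 removed.

Let $v=\mathcal V(S)$. Lines 2 and 3 give the correct answer unless $\alpha<v<\beta$. In that case $lo<v<hi$ holds throughout, and Lines 11–15 return exactly when $v\in Y$, with output $v$. If the run draws the candidate of Lemma 6(ii), then $a\le v\le b$. Either $v\in\{a,b\}$, or Line 10 adds $v$ to $Y$. So the run returns $v$.

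To count executions of Line 10, call an undrawn candidate *open* if

$$\max\{lo,\alpha_P\}<\mathcal V(P)<\min\{hi,\beta_P\}.$$

Line 10 is executed exactly when an open candidate is drawn. The set of open candidates only shrinks. Let $m_-$ and $m_+$ count the open candidates with values below and above $v$, and put $\Phi=H_{m_-}+H_{m_+}$.

Condition on the past and on the next draw being open with value below $v$. This draw is uniform among the $m_-$ such candidates. Afterwards $lo$ is at least its value, unless the run has ended, in which case we set $\Phi=0$. So the expected decrease of $\Phi$ is at least

$$H_{m_-}-\frac1{m_-}\sum_{j=0}^{m_--1}H_j=1.$$

The same holds for values above $v$. Since $\Phi$ starts at no more than $2H_r$ and never increases, the expected number of these draws is at most $2H_r$. Drawing an open candidate of value $v$ ends the run.

Thus Line 10 is executed at most $2H_r+1$ times in expectation. By Markov's inequality, restoring Line 9 changes the run with probability at most $1/6$. □

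### Removing the error

The policy of Theorem 1 repeats the following round while the root is active. It computes $y=$ `search`$(S_T,\alpha,\beta)$. Then, for each of the thresholds $y-\frac12$ and $y+\frac12$ that lies in $(\alpha,\beta)$, it runs an optimal zero-error pruning tester on the leaves then live at that threshold, if there are any.

By Lemmas 1 and 7, this is a policy of the family. It stops only when the root is inactive, so its result is always correct.

A zero-error tester stops only when the restricted function is constant. The root is therefore settled at the thresholds just tested. If $y$ is the clipped value, this gives $v^+_{root}\le\alpha$, or $v^-_{root}\ge\beta$, or $v^-_{root}=v^+_{root}=y$. In each case the root is inactive.

Hence, conditional on the past, each round is the last with probability at least $2/3$. By Eq. (2), its expected cost is at most $(3C_1+2)W(T)$. Theorem 1 follows with $C=\frac32(3C_1+2)$. □

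## Proof of Theorem 2

The classical lower bounds follow by restricting the rewards to $\{0,1\}$.

For the upper bounds, repeat the preceding proof with arbitrary testers in place of pruning testers. The pruning property was used only to show that the constructed algorithms inherit it, so all statements about weight, cost and error remain valid. Each $f_S$ is a restriction of $f_{S_T}$, and so now $w(S_T)=\mathsf B(T)\le3\mathsf Z(T)$. Lemma 7 gives part 2. For part 1, check the output $y$ with an optimal zero-error tester at $y\pm\frac12$, and repeat until it is confirmed.

For part 3 we use two known results. Every read-once AND/OR formula on $k$ variables can be evaluated with bounded error by $O(\sqrt k)$ quantum queries (Reichardt 2011), and requires $\Omega(\sqrt k)$ such queries (Barnum and Saks 2004). The second gives the lower bound.

For the upper bound, set $w(S)=\sqrt{|S|}$ and let a trial run the quantum algorithm for $f_S$. A query to a bit takes two queries to a reward, so a trial costs $O(w(S))$. Keep the storage empty, and let Line 1 read all $|S|\le\lambda w(S)$ leaves.

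The construction in Lemma 5 still applies. A set of weight greater than $w(S)/\lambda$ has more than $|S|/\lambda^2$ leaves, so there are at most $\lambda^2$ disjoint such sets. This replaces both counting arguments in that proof. Lemma 6(ii) and the cost and correctness arguments of Lemma 7 then give a bounded-error algorithm with $O(\sqrt n)$ queries. □

## Proof of Theorem 3

*Membership in the family.* The procedure `solve` directly evaluates only active leaves. Whenever `probe`$(s,t)$ is called, $t$ lies in the root window and all proper ancestors of $s$ are unsettled at $t$. This holds for calls from `solve` because $c'$ is active. It is preserved by recursion, since evaluations below a node cannot settle its ancestors while the node itself stays unsettled. By Lemma 1, `probe` evaluates only live leaves.

By induction, `probe`$(s,t)$ leaves $s$ settled at $t$. Also `solve`$(s)$ leaves $s$ inactive, because a node whose children are inactive is inactive. Thus `solve(root)` is a policy.

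*Cost of a probe.* We show by induction that the expected cost is at most $d_s^i$ when the answer is $i$. Here and below we treat a MAX node, the MIN case being symmetric. If both children have answer 0, the cost is at most $d_a^0+d_b^0$. If exactly one has answer 1, it is at most the corresponding term of the maximum in Eq. (1). If both have answer 1, it is at most $\max\{d_a^1,d_b^1\}\le d_s^1$.

*Growth of $g$.* Averaging the two terms of that maximum with weights $d_a^0$ and $d_b^0$ gives

$$d_s^0d_s^1\ge d_a^0d_a^1+d_b^0d_b^1+d_a^0d_b^0.\tag{3}$$

It follows by induction that $\frac12\le d_s^1/d_s^0\le2$ at every node. For the lower bound, the right side of Eq. (3) is at least $\frac12(d_a^0+d_b^0)^2$. For the upper bound, both terms of the maximum are at most $2(d_a^0+d_b^0)$. Hence $d_s^0$ and $d_s^1$ lie between $g_s/\sqrt2$ and $\sqrt2g_s$.

Put $\sigma=g_a+g_b$ and $z=g_ag_b/\sigma^2\le\frac14$. Eq. (3) gives $g_s^2\ge g_a^2+g_b^2+\frac12g_ag_b$, so

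$$g_s\ge\sigma\sqrt{1-1.5z}\ge\sigma(1-0.84z).\tag{4}$$

After squaring, the last inequality reads $0.7056z^2\le0.18z$, which holds for $0\le z\le\frac14$.

*Cost of solving.* We show by induction that `solve`$(s)$ costs at most $18g_s$ in expectation from any storage. This is clear for a leaf. At a MAX node, name the children so that $\mathcal V(a)\ge\mathcal V(b)$.

Suppose $a$ goes first. If $b$ is still active afterwards, then $s$ is active and $a$ is not. Since $v_a^-\le\alpha_s$, this forces $v_a^+\le\alpha_s$. Thus $\mathcal V(b)\le\alpha_s=\alpha_b$, and the probe makes $b$ inactive. The expected cost is at most $18g_a+\sqrt2g_b$.

If $b$ goes first, the expected cost is at most $18g_b+\sqrt2g_a+18g_a$. Averaging the two cases gives at most

$$18g_a+18\frac{g_b^2}{\sigma}+2\sqrt2\,\frac{g_ag_b}{\sigma}=18\sigma(1-z)+2\sqrt2\,\sigma z.$$

Since $2\sqrt2<18\cdot0.16$, this is at most $18\sigma(1-0.84z)$, and hence at most $18g_s$ by Eq. (4). □

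## Related Work

General search procedures that contain both α-β and SSS\* go back to Ibaraki (1986) and Pijls and de Bruin (1993). Lemma 1 puts the familiar cutoff criterion of such procedures in the form we need. The rollout family and its correctness are due to Huang (2015).

Saks and Wigderson (1986) is the closest work on classical complexity. It gives the depth-first recursion for Boolean trees and an optimal algorithm for exact values on uniform trees. Algorithm 1 follows the test-and-re-search pattern of Pearl (1980), with a random order as in their work. Our contribution there is the weighting and the analysis for arbitrary shapes.

Lower bounds for arbitrary Boolean trees were proved by Heiman and Wigderson (1991), and Ben Daniel (2026) obtained the sharp exponent $0.7537\ldots$. The latter paper also keeps the ratio of the two costs between $\frac12$ and 2. These bounds are stated in terms of the number of leaves and do not compare a tree's exact value with its tests. Boige, Boumaza, and Scherrer (2025) make such a comparison for α-β and SCOUT in a random model of complete trees, bounding their costs by the sum of the test costs over all thresholds.

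Cleve, Gavinsky, and Yonge-Mallo (2007) reduce minimax trees to tests by using random leaves as pivots. With the optimal quantum test, their bound is $O(\sqrt n\log n)$. They point out that the method is inefficient classically, because finding one pivot in a given interval can take $\Omega(n)$ queries. Algorithm 2 instead draws its pivots from a constant number of recursively evaluated candidates.

Removing a logarithm by screening constantly many smaller subproblems in random order is the technique of Chan (1999). Applying it here requires a decomposition by *test cost* (Lemma 5), together with candidates that can be searched without visiting pruned leaves (Lemma 6). The random walk in Lemma 4 is a standard tool for computing with noisy answers (Feige et al. 1994; Ben-David et al. 2020).

## Conclusion

On every shape, and in the worst case over rewards, an exact minimax value costs only a constant number of optimal null-window tests. This holds inside Huang's rollout family, for unrestricted randomized algorithms, and for quantum algorithms.

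Two questions remain open here. Theorem 1 compares policies with policies, and Theorem 2 compares unrestricted algorithms with unrestricted algorithms. We have not shown that $W(T)=O(\mathsf Z(T))$, which would mean that reading pruned leaves never saves more than a constant factor. Also, Lemmas 2–5 rely on the tree structure, and we do not know whether a constant overhead is possible when transpositions turn the game into a DAG.

## References

Amano, K. 2011. On directional vs. general randomized decision tree complexity for read-once formulas. *Chicago Journal of Theoretical Computer Science*.

Barnum, H., and Saks, M. 2004. A lower bound on the quantum query complexity of read-once functions. *Journal of Computer and System Sciences* 69(2):244–258.

Ben Daniel, S. 2026. The Saks-Wigderson exponent for read-once threshold formulas. arXiv:2609.31053.

Ben-David, S.; Göös, M.; Kothari, R.; and Watson, T. 2020. When is amplification necessary for composition in randomized query complexity? arXiv:2006.10957.

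Boige, R.; Boumaza, A.; and Scherrer, B. 2025. AlphaBeta is not as good as you think: a simple class of synthetic games for a better analysis of deterministic game-solving algorithms. arXiv:2506.21996.

Chan, T. M. 1999. Geometric applications of a randomized optimization technique. *Discrete & Computational Geometry* 22(4):547–567.

Cleve, R.; Gavinsky, D.; and Yonge-Mallo, D. L. 2007. Quantum algorithms for evaluating MIN-MAX trees. arXiv:0710.5794.

Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing* 23(5):1001–1018.

Göös, M.; Jayram, T. S.; Pitassi, T.; and Watson, T. 2018. Randomized communication versus partition number. *ACM Transactions on Computation Theory* 10(1).

Heiman, R., and Wigderson, A. 1991. Randomized vs. deterministic decision tree complexity for read-once Boolean functions. *Computational Complexity* 1(4):311–329.

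Huang, B. 2015. Pruning game tree by rollouts. In *AAAI*. Numbered statements refer to the full version.

Ibaraki, T. 1986. Generalization of alpha-beta and SSS\* search procedures. *Artificial Intelligence* 29(1):73–117.

Pearl, J. 1980. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence* 14(2):113–138.

Pijls, W., and de Bruin, A. 1993. A framework for game tree algorithms. Technical Report EUR-FEW-CS-93-03, Erasmus University Rotterdam.

Plaat, A.; Schaeffer, J.; Pijls, W.; and de Bruin, A. 1996. Best-first fixed-depth minimax algorithms. *Artificial Intelligence* 87:255–293.

Reichardt, B. W. 2011. Reflections for quantum query algorithms. In *SODA*, 560–569.

Saks, M., and Wigderson, A. 1986. Probabilistic Boolean decision trees and the complexity of evaluating game trees. In *FOCS*, 29–38.
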